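# The Leading Constant in Transductive Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke, Moran and Shafer (2023) proved that a class of finite VC dimension and infinite Littlestone dimension has transductive mistake bound $\Theta(\log n)$, and asked for sharper estimates. We show that the constant in front of $\log n$ lies between two integers. The lower one, $r$, counts the independent families of thresholds in the class. The upper one, $p$, also counts families of singletons and co-singletons. We then construct examples showing that the interval cannot be narrowed: for all $1\le r\le p$, every real number in $[r,p]$ is the exact constant of a class with these parameters. It follows that the halving bound is never asymptotically tight when the growth function has a non-integer exponent. The error term is necessary too, since a class with $r=p=1$ has mistake bound $\log n+\alpha(n)+O(1)$, where $\alpha$ is the inverse Ackermann function. Finally, every set of halfplanes has constant $0$, $1$ or $2$, whereas an explicit set of halfspaces in $\mathbb R^5$ has constant $4/3$.

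## 1 Introduction

A learner who sees all instances in advance can list the labelings that the hypothesis class allows and predict by majority vote. Each mistake removes at least half of the list, so the number of mistakes is at most the binary logarithm of the number of labelings. The adversary has an equally simple tool: if the class contains thresholds, it can make the learner carry out a binary search.

These two arguments give the logarithmic case in the trichotomy of Hanneke, Moran and Shafer [HMS23]. For a class of VC dimension $d$ and infinite Littlestone dimension, they place the number of mistakes on $n\ge d$ instances between $\lfloor\log n\rfloor$ and $d\log(en/d)$. Sharpening this case is the second open problem in [HMS23].

In this paper we improve both bounds at the level of the leading constant, and construct examples that show where the improvement stops.

### 1.1 The Transductive Online Learning Model

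The model is due to Ben-David, Kushilevitz and Mansour [BKM97]. Both players know a nonempty class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. The adversary announces $x_1,\dots,x_n\in\mathcal X$. In round $t$:

1. The learner predicts a label for $x_t$.
2. The adversary reveals a label, keeping all labels so far consistent with some $h\in\mathcal H$.

We write $M(\mathcal H,n)$ for the least number of mistakes that a deterministic learner can guarantee. The *growth function* $\Pi_{\mathcal H}(n)$ is the largest number of labelings that $\mathcal H$ induces on at most $n$ instances. Logarithms have base $2$. Constants in asymptotic notation may depend on the class.

### 1.2 A Motivating Example

**Example 1.1.** A laboratory has a fixed schedule of pass/fail tests. In one scenario, it tests two materials under various loads, and each material has an unknown breaking point. In another, it tests one such material, and also inspects a stock of parts of which exactly one is defective.

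Both classes have VC dimension $2$, infinite Littlestone dimension, and growth function $\Theta(n^2)$. The first costs $2\log n+O(1)$ mistakes. The second costs only $\log n+O(1)$, because the defective part causes a single mistake.

This suggests that the leading constant counts independent thresholds. We will see that it can be far larger than that count, and need not be an integer. The excess is possible only if the class contains families like the defective parts, although these are nearly free to learn on their own.

### 1.3 Our Contributions

**I. Two ranks.** The *threshold rank* $\mathsf{TR}(\mathcal H)$ is the largest number of independent, arbitrarily long families of thresholds in $\mathcal H$. The *product rank* $\mathsf{PR}(\mathcal H)$ also allows singletons and co-singletons (Definition 2.1).

> **Theorem (Informal Version of Theorem 3.1).** In the logarithmic case of the trichotomy,
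> $$\mathsf{TR}(\mathcal H)\log n-O(1)\ \le\ M(\mathcal H,n)\ \le\ \big(\mathsf{PR}(\mathcal H)+o(1)\big)\log n .$$

The substance is in the second inequality, which gives a lower bound on the complexity of any hard class. If $(k+\varepsilon)\log n$ mistakes can be forced for infinitely many $n$, where $k$ is an integer, then the class contains $k+1$ independent families. Its growth function is therefore $\Omega(n^{k+1})$.

**II. Every constant between the ranks.** Nothing further about the leading constant follows from the two ranks.

> **Theorem (Informal Version of Theorem 4.1).** For all integers $1\le r\le p$ and every real $c\in[r,p]$, some class has $\mathsf{TR}=r$, $\mathsf{PR}=p$ and $M(\mathcal H,n)=(c+o(1))\log n$.

**III. The error term.** Even when the ranks agree, the error cannot be reduced to $O(1)$.

> **Theorem (Informal Version of Theorems 5.1 and 5.2).** If $\mathsf{TR}=\mathsf{PR}=1$, then $M(\mathcal H,n)=\log n+O(\log^* n)$. For some such class, $M(\mathcal H,n)=\log n+\alpha(n)+O(1)$.

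For instance, a growth function of $O(n^{1.99})$ already guarantees at most $\log n+O(\log^*n)$ mistakes.

**IV. Halfspaces.** Geometry rules out fractional constants in the plane, but not in general.

> **Theorem (Informal Version of Theorems 6.1 and 6.2).** For any set of halfplanes over any planar domain, the mistake bound is $O(1)$, or $\log n+O(\log^*n)$, or $2\log n+O(1)$. In $\mathbb R^5$ it can be $\frac43\log n+O(1)$.

### 1.4 Related Works

Online mistake bounds go back to Littlestone [Lit88]. The value of the transductive game was expressed through ranks of trees in [BKM97], and the $O(d\log n)$ bound appears in [KK05].

Since [HMS23], Chase, Hanneke, Moran and Shafer [CHMS25] have shown that the smallest transductive mistake bound at Littlestone dimension $d$ is $\Theta(\sqrt d)$. The trichotomy has been extended to infinite label sets [HRSS24] and to adaptively ordered instances [HS26], and universal rates are studied in [HW26]. In the logarithmic case these works determine the order of growth. To our knowledge, the best general upper bound on the leading constant for binary classes has remained the one from halving.

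Our two ranks are finite versions of notions from model theory, namely op-dimension and local dp-rank, studied by Guingona and Hill [GH13, GH11] following Shelah. They proved that growth exponents over indiscernible sequences are integers, and the Ramsey argument in Appendix A is in that spirit. What is new here is the connection to mistakes on arbitrary sequences.

The upper bound uses lexicographic standard monomials. Lemma 3.3 is the recursion behind the order shattering of Anstee, Rónyai and Sali [ARS02]. A similar recursion drives the halving-type learners in [HRSS24, HS26]. The new step is the encoding in Lemma 3.4.

The examples in Section 4 start from the path class of a binary tree, called the minimal class in [CHMS25], and identify some of its instances. Their analysis borrows the closure argument for sparse random structures [SS88] and the idea of tree codes [Sch96]. Point-line incidences were used to obtain fractional growth exponents in [ADHMS16].

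## 2 Preliminaries

We use two standard strategies. Halving gives $M(\mathcal H,n)\le\log\Pi_{\mathcal H}(n)$. Given $2^j$ nested thresholds, the adversary forces $j$ mistakes by listing the $2^j-1$ separating instances in the breadth-first order of a balanced search tree [HMS23]. We call this the *search order*.

**Definition 2.1.** The *threshold*, *singleton* and *co-singleton* patterns are the functions $\tau(j,w)=\mathbb 1(j\le w)$, $\mathbb 1(j=w)$ and $\mathbb 1(j\ne w)$. A *$(k,t)$-product* in $\mathcal H$ consists of instances $x^i_j$ for $i\in[k]$, $j\in[t]$, hypotheses $h_w$ for $w\in[t]^k$, and patterns $\tau_1,\dots,\tau_k$, such that
$$h_w(x^i_j)=\tau_i(j,w_i)\qquad\text{for all } i,j,w .$$
The instances $x^i_1,\dots,x^i_t$ form the $i$-th *factor*. The product is a *grid* if every $\tau_i$ is the threshold pattern.

The *product rank* $\mathsf{PR}(\mathcal H)$ is the supremum of the $k\geq 0$ such that $\mathcal H$ contains a $(k,t)$-product for every $t$. The *threshold rank* $\mathsf{TR}(\mathcal H)$ is defined in the same way with grids.

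For $t\ge2$, a product shatters $\{x^1_2,\dots,x^k_2\}$, so $\mathsf{TR}\le\mathsf{PR}\le\mathsf{VC}$. A $(k,t)$-product also shows that
$$\Pi_{\mathcal H}(kt)\ge t^k. \tag{1}$$
By the theorem of Shelah and Hodges [Hod97], $\mathsf{TR}\ge1$ if and only if the Littlestone dimension is infinite. In particular, $M$ is bounded when $\mathsf{TR}=0$.

**Definition 2.2.** Let $S\subseteq\mathcal X$ be finite and linearly ordered. An *ordered tree* of depth $m$ over $S$ is a complete binary tree with $2^m$ leaves, with an instance $x_v\in S$ at each internal node $v$ and a hypothesis at each leaf. Write $v0,v1$ for the children of $v$, and $\mathcal H_v$ for the set of hypotheses at or below $v$. We require that:

1. every member of $\mathcal H_{vb}$ gives $x_v$ the label $b$;
2. the members of $\mathcal H_v$ agree on every instance that precedes $x_v$.

Instances strictly increase along each path from the root. The *height* of a node is its distance to the leaves. The next lemma restates the characterization in [BKM97].

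**Lemma 2.3.** $M(\mathcal H,n)\ge m$ if and only if $\mathcal H$ has an ordered tree of depth $m$ over at most $n$ instances.

*Proof.* Given a tree, the adversary announces $S$ and starts at the root. At a node $v$ it gives the common labels of $\mathcal H_v$ until $x_v$ arrives. It then contradicts the learner and moves to the corresponding child.

Conversely, repeated instances cause no mistakes, so assume that the announced instances are distinct. Let $\rho(V)$ be the largest depth of an ordered tree over them with hypotheses from $V$, and let $\rho(\emptyset)=-1$. The learner predicts a label that maximizes $\rho$ of the resulting version space. The two labels cannot both preserve $\rho$, because their trees could be joined under the current instance. So every mistake lowers $\rho$. ∎

For classes on disjoint domains, the *direct product* $\mathcal H\times\mathcal G$ chooses one hypothesis on each domain. The *disjoint union* $\bigsqcup_i\mathcal H_i$ extends each hypothesis of each $\mathcal H_i$ by zero.

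**Claim 2.4.**

1. Both ranks are additive under direct products. For a product of $j$ classes, the mistake bound lies between $\sum_iM(\mathcal H_i,\lfloor n/j\rfloor)$ and $\sum_iM(\mathcal H_i,n)$.
2. $M(\bigsqcup_i\mathcal H_i,n)\le1+\sup_iM(\mathcal H_i,n)$. For $k,t\ge2$, every $(k,t)$-product in the union lies in a single $\mathcal H_i$.

*Proof.* (1) Products in $\mathcal H$ and in $\mathcal G$ combine to a product in $\mathcal H\times\mathcal G$. Conversely, in each factor of a $(k,2t)$-product we can keep $t$ indices whose instances lie in the same domain. This gives a $(k_1,t)$-product in $\mathcal H$ and a $(k-k_1,t)$-product in $\mathcal G$, with unchanged patterns. The mistake bounds follow by playing the games separately.

(2) The learner predicts $0$ until the first positive label, which reveals $i$. In a product, any two instances from different factors are both positive for some $h_w$, so all instances lie in one domain. Every $h_w$ is positive on one of them, so it belongs to the corresponding class. ∎

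A *transversal* of disjoint sets $X_1,\dots,X_k$ is a set consisting of one element from each.

**Theorem 2.5 ([Erd64]).** For all $k,T\ge1$ there is $C$ such that, for every $m\geq 1$, any family of at least $Cm^{k-1/T^{k-1}}$ $k$-subsets of an $m$-set contains all transversals of some $k$ disjoint $T$-sets.

## 3 Quantitative Bounds

**Theorem 3.1.** Let $r=\mathsf{TR}(\mathcal H)\ge1$ and $p=\mathsf{PR}(\mathcal H)<\infty$. There is $\eta=\eta(\mathcal H)>0$ such that
$$r\lfloor\log(n/r)\rfloor\ \le\ M(\mathcal H,n)\ \le\ p\log n+O\big((\log n)^{1-\eta}\big).$$

Combining this with (1) rounds the halving bound down to an integer.

**Corollary 3.2.** If $\Pi_{\mathcal H}(n)=O(n^\delta)$, then $M(\mathcal H,n)\le(\lfloor\delta\rfloor+o(1))\log n$.

*Proof idea for Theorem 3.1.* Suppose that an ordered tree has many more than $n^k$ leaves. Then a leaf cannot be described by $k$ instances from its path and a few extra bits. We show that such descriptions exist unless some path carries many linearly independent monomials of degree $k+1$. A path has only $O(\log n)$ instances, so these monomials form a dense hypergraph, from which we extract a product with $k+1$ factors.

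### 3.1 Standard Sets

Fix $S=\{x_1<\dots<x_n\}$. For $\sigma\subseteq S$, define the monomial $\chi_\sigma(h)=\prod_{x\in\sigma}h(x)$, and give $\sigma$ the weight $\sum_{x_i\in\sigma}2^i$. Call $\sigma$ *standard* for a nonempty $V\subseteq\mathcal H$ if $\chi_\sigma$, as a real function on $V$, is not a linear combination of monomials of smaller weight.

Three facts are immediate. The empty set is standard. A set that is standard for $V$ is standard for every superset of $V$. The monomials of the standard sets are linearly independent on $V$.

In an ordered tree, "standard for $v$" means standard for $\mathcal H_v$.

**Lemma 3.3.** If $\sigma$ is standard for both children of $v$, then $x_v\notin\sigma$ and $\sigma\cup\{x_v\}$ is standard for $v$.

*Proof.* If $x\in\sigma$ has a constant label on $V$, then $\chi_\sigma$ is a multiple of $\chi_{\sigma\setminus\{x\}}$ on $V$, so $\sigma$ is not standard for $V$. Hence every element of our set $\sigma$ comes after $x_v$.

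Suppose that $\chi_{\sigma\cup\{x_v\}}=\sum_\tau c_\tau\chi_\tau$ on $\mathcal H_v$, with every $\tau$ lighter than $\sigma\cup\{x_v\}$. Instances before $x_v$ are constant on $\mathcal H_v$, so we may assume that no $\tau$ contains one. All weights involved are then multiples of the weight of $\{x_v\}$. Thus each $\tau$ equals $\sigma$ or is lighter than $\sigma$.

Choose $b\in\{0,1\}$ with $b\ne c_\sigma$. On $\mathcal H_{vb}$, the identity expresses $(b-c_\sigma)\chi_\sigma$ through monomials lighter than $\sigma$. This is a contradiction. ∎

### 3.2 A Deep Tree Has a Rich Path

**Lemma 3.4.** Let $k\ge0$ and $u\ge1$ be integers. Suppose that an ordered tree over at most $n$ instances has depth
$$m>k\log(n+1)+(k+1)u .$$
Then the $m$ instances on some path have at least $u^{k+1}$ subsets of size $k+1$ that are standard for the root.

*Proof.* Fix a leaf. Let $v_j$ be its ancestor at height $j$, and let $z_j=x_{v_j}$ for $j\in[m]$. Call $j$ a *fork* for $\sigma$ if $\sigma$ is standard for both children of $v_j$.

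A *climb* of length $i$ is a sequence $0=j_0<j_1<\dots<j_i\le m$ with the following property. Writing $\sigma_a=\{z_{j_1},\dots,z_{j_a}\}$, each $j_{a+1}$ is among the $u$ lowest forks for $\sigma_a$ strictly above $j_a$. By Lemma 3.3 and induction,
$$\sigma_a\text{ is standard for }v_j\text{ whenever }j\ge j_a. \tag{2}$$
Call the climb *stuck* if $\sigma_i$ has fewer than $u$ forks strictly above $j_i$.

If some leaf has no stuck climb of length at most $k$, then it has $u^{k+1}$ climbs of length $k+1$. Their sets $\sigma_{k+1}$ are distinct, and (2) completes the proof.

Suppose instead that every leaf has a stuck climb of some length $i\le k$. We encode the leaf by the set $\sigma_i$ and a string of bits. The decoder starts at the root with $\sigma=\sigma_i$, and at each internal node $v$ it acts as follows.

1. If $x_v\in\sigma$, it removes $x_v$ from $\sigma$.
2. If $\sigma$ is standard for exactly one child, it moves to that child. Otherwise it reads the next bit, which names the child.

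Put $j_{i+1}=m$, and suppose that the decoder has reached $v_j$, where $j_a<j\le j_{a+1}$. After step 1 it holds $\sigma_a$. By (2), this set is standard for the correct child $v_{j-1}$. So the decoder moves correctly, and it reads a bit only if $j$ is a fork for $\sigma_a$.

Each range $(j_a,j_{a+1}]$ contains at most $u$ such forks. For $a<i$ this follows from the definition of a climb, and for $a=i$ it holds because the climb is stuck. Hence $(k+1)u$ bits suffice. There are at most $(n+1)^k$ choices for $\sigma_i$, so
$$2^m\le(n+1)^k\,2^{(k+1)u},$$
contrary to the assumption. ∎

The last ingredient is a Ramsey argument, proved in Appendix A.

**Lemma 3.5.** For all $k,t$ there is $T$ with the following property. If the monomials of all transversals of $k$ disjoint $T$-sets are linearly independent on $\mathcal H$, then $\mathcal H$ contains a $(k,t)$-product.

*Proof of Theorem 3.1.* For the lower bound, assume $n\ge r$ and take an $(r,2^j)$-grid with $j=\lfloor\log(n/r)\rfloor$. Present its factors one after another, each in search order.

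For the upper bound, choose $t$ such that $\mathcal H$ has no $(p+1,t)$-product. Let $T$ be given by Lemma 3.5, and put $\eta=T^{-p}/(p+1)$. Take an ordered tree of depth $m=M(\mathcal H,n)$.

By Theorem 2.5 and Lemma 3.5, the instances on any path have fewer than $Cm^{(p+1)(1-\eta)}$ subsets of size $p+1$ that are standard for the root. Lemma 3.4, with $k=p$ and $u=\lceil C^{1/(p+1)}m^{1-\eta}\rceil$, therefore gives
$$m\le p\log(n+1)+O(m^{1-\eta}).$$
It follows that $m=O(\log n)$, and substituting this in the error term proves the bound. ∎

## 4 Every Constant Between the Ranks

**Theorem 4.1.** Let $1\le r\le p$ be integers and let $c\in[r,p]$ be real. There is a class of finite VC dimension with $\mathsf{TR}(\mathcal H)=r$, $\mathsf{PR}(\mathcal H)=p$ and
$$M(\mathcal H,n)=c\log n+O\big(\sqrt{\log n}\big).$$

*Proof idea.* Direct products reduce the problem to $r=1$ and $p=\lceil c\rceil$. Take a tree of depth $m$, and label each level at random from its own pool of about $2^{m/c}$ instances. Let each hypothesis be positive exactly where its path turns toward $1$. The adversary forces $m$ mistakes using about $m2^{m/c}$ instances.

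Once two paths separate, they share only a bounded number of instances. This excludes two independent families of thresholds. Moreover, on any set much smaller than a pool, every hypothesis is close to one of nearly linearly many functions. This bounds the product rank, and shows that shorter sequences do not give a larger constant.

Appendix B contains the full proof. It also gives, for every $d\geq 1$, a class of VC dimension $d$ and threshold rank $1$ with $M(\mathcal H,n)\ge d\log n-O(\log\log n)$. So the constant $d$ can be attained without even two independent families of thresholds.

## 5 The Error Term

When $\mathsf{TR}=\mathsf{PR}=1$, the error in Theorem 3.1 is very small, but it need not be bounded.

**Theorem 5.1.** If $\mathsf{TR}(\mathcal H)=\mathsf{PR}(\mathcal H)=1$, then $\lfloor\log n\rfloor\le M(\mathcal H,n)\le\log n+O(\log^*n)$.

*Proof.* Choose $t$ such that there is no $(2,t)$-product, and take $T$ from Lemma 3.5. Let $f(m)$ be the least number of instances used by an ordered tree of depth $m$. Theorem 3.1 gives the stated lower bound, and also $f(s)\ge2^{s/2}$ for large $s$.

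Consider a tree of large depth $m$. Put $s=\lceil2\log(2Tm^T)\rceil<m$, and fix a node $v$ of height $s$. Say that an instance $x$ used in the subtree of $v$ is *duplicated* at a proper ancestor $w$ of $v$ if it is used in both child subtrees of $w$. In that case, two applications of Lemma 3.3 show that $\{x,x_w\}$ is standard for the root.

By Lemma 3.5, for any $T$ ancestors, fewer than $T$ instances are duplicated at all of them. So at most $Tm^T\le f(s)/2$ instances in the subtree of $v$ are duplicated at $T$ or more ancestors. Call the other instances of this subtree *private* at $v$.

A given instance is private at no more than $2^{T-1}$ nodes of height $s$. Indeed, the paths to these nodes form a tree in which every path has at most $T-1$ branching nodes. Counting pairs of a node and a private instance gives
$$f(m)\ge2^{m-s}f(s)/2^T .$$
Thus $g(m)=m-\log f(m)$ satisfies $g(m)\le g(s)+T$ with $s=O(\log m)$, and so $g(m)\leq O(\log^*m)$. For $m=M(\mathcal H,n)$ we have $f(m)\le n$ and $m\le n$, and the result follows. ∎

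**Theorem 5.2.** There is a class with $\mathsf{TR}(\mathcal H)=\mathsf{PR}(\mathcal H)=1$ and $M(\mathcal H,n)=\log n+\alpha(n)+O(1)$.

We use two facts about sequences over $n$ symbols in which adjacent symbols differ. If there is no subsequence $abab$ with $a\ne b$, the length is at most $2n-1$ [SA95]. If there is no subsequence $ababab$, the largest possible length is $\lambda(n)=\Theta(n2^{\alpha(n)})$ [ASS89]. Concatenation shows that $\lambda$ is superadditive.

*Proof.* **Blocks.** Let $n$ be large, and take an extremal sequence of length $\lambda(n)$ over $[n]$. Cut it just before the first occurrence and just after the last occurrence of each symbol. This gives at most $2n$ pieces.

No piece contains $abab$, since the first $b$ and the last $a$ of the whole sequence would extend it to $bababa$. Keeping one occurrence of each symbol in each piece therefore leaves at least $\lambda(n)/2$ entries.

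Let $k$ be the largest number of the form $2^j-1$ that is at most $\lambda(n)/(8n)$. Split what remains of each piece into consecutive blocks of length $k$, discarding the remainder. At most $2nk\le\lambda(n)/4$ entries are discarded, so at least $n$ blocks survive. Call the first $n$ of them $B_1,\dots,B_n$.

**The class.** Give $B_i$ a linear order $\prec_i$ whose search order is the numerical order of its symbols. The domain of $\mathcal G_n$ consists of the $n$ symbols and $n$ further instances $a_1,\dots,a_n$, called *addresses*. Its hypotheses are the indicators of
$$\{a_1,\dots,a_i\}\cup I,\qquad i\in[n],\quad I\text{ an initial segment of }(B_i,\prec_i).$$
Let $\mathcal H$ be the disjoint union of the classes $\mathcal G_n$.

**Lower bound.** The adversary forces $\lfloor\log n\rfloor$ mistakes on the addresses, and commits to a consistent $i$. The symbols follow in numerical order, and on them it forces another $\log(k+1)$ mistakes. Hence $M(\mathcal H,2n)\ge\log n+\alpha(n)-O(1)$.

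**Upper bound.** We count the labelings that $\mathcal G_n$ induces on a set $S$ of size $s\ge1$. Delete the symbols outside $S$ from the concatenation of the blocks. The result has $R\le\lambda(s)$ maximal runs of equal symbols. Put $d_i=|B_i\cap S|$.

- At most $s+1$ labelings have no positive symbol.
- A block with $d_i\ge2$ contributes at most $d_i$ other labelings, and contains $d_i-1$ boundaries between runs. These blocks contribute at most $2R$ in total.
- A block with $d_i=1$ contributes one other labeling, determined by its run and its labels on the addresses. Both change monotonically with $i$, so these blocks contribute at most $R+s+1$ in total.

The sum is at most $7\lambda(s)$. By superadditivity, $\Pi_{\mathcal H}(s)\le7\lambda(s)+1$, and halving gives the upper bound. Finally, (1) gives $\mathsf{PR}\le1$, and $\mathsf{TR}\ge1$ because $M$ is unbounded. ∎

## 6 Halfspaces

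A *halfspace class in $\mathbb R^D$* is an arbitrary nonempty set of functions $x\mapsto\mathbb 1(\langle\theta,(x,1)\rangle\ge0)$, with $\theta\in\mathbb R^{D+1}$, on an arbitrary domain $\mathcal X\subseteq\mathbb R^D$.

**Theorem 6.1.** A halfspace class in $\mathbb R^D$ satisfies either $M(\mathcal H,n)=D\log n+O(1)$ or $M(\mathcal H,n)\le(D-1+o(1))\log n$. For $D=2$, exactly one of the following holds:

1. $M(\mathcal H,n)=2\log n+O(1)$.
2. $M(\mathcal H,n)=\log n+O(\log^*n)$.
3. $M(\mathcal H,n)=O(1)$.

*Proof.* The growth function is $O(n^D)$ [Cov65], so $\mathsf{PR}\le D$ and $M(\mathcal H,n)\le D\log n+O(1)$. By Theorems 3.1 and 5.1, it suffices to show that every $(D,t)$-product with $t\ge5$ is a grid.

Identify $x$ with $(x,1)$. Perturb the vectors $\theta_w$ of the product, preserving labels, so that their inner products with its instances are nonzero. Suppose that the first factor has the singleton pattern. The co-singleton case is identical after negating all $\theta_w$. For $j\in[5]$, consider the convex set
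$$C_j=\{\theta:\ \langle\theta,x^1_j\rangle>0,\ \ \langle\theta,x^1_{j'}\rangle<0\text{ for all }j'\in[5]\setminus\{j\}\}.$$
Let $A\theta=(\langle\theta,x^i_2\rangle)_{i=2}^D$. Since the factors are independent, $A(C_j)$ meets every open orthant of $\mathbb R^{D-1}$. So $A$ is onto, and by convexity $0\in A(C_j)$.

The plane $\ker A$ therefore contains a nonzero vector $\phi_j\in C_j$ for each $j\in[5]$. Three of these five vectors lie in an open half-plane, so some $\phi_j$ is a nonnegative combination of two others. Then $\langle\phi_j,x^1_j\rangle\le0$, a contradiction. ∎

### 6.1 The Case of Dimension Five

Take the domain $\mathbb N^2\sqcup\mathbb N$, whose elements we call *points* and *addresses*. For positive integers $a,b,s$, define
$$h_{a,b,s}(x,y)=\mathbb 1(y=ax+b\text{ and }x\le s),\qquad h_{a,b,s}(z)=\mathbb 1\big((a+b)^2+a\le z\big).$$
The *code* $(a+b)^2+a$ determines the line $y=ax+b$.

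**Theorem 6.2.** This class is isomorphic to a halfspace class in $\mathbb R^5$, and $M(\mathcal H,n)=\frac43\log n+O(1)$.

*Proof.* Map $h_{a,b,s}$ to the halfspace
$$\{u\in\mathbb R^5:\ b^2+u_1a^2+u_2ab+u_3a+u_4b+u_5\le s/(s+1)\}.$$
Map a point $(x,y)$ to the vector $u$ for which the left side is identically $(ax+b-y)^2+x/(x+1)$. Map an address $z$ to the vector for which it is $(a+b)^2+a-z$. By integrality, all labels are preserved.

For the lower bound, let $k$ be a power of two, and consider the $k^3$ lines with $a\in[k]$ and $b\in[k^2]$. The adversary first presents addresses that separate their codes, in search order. This forces $3\log k$ mistakes and determines a line.

It then presents $[k]\times[2k^2]$ column by column, with the columns in search order for $s\in[k]$. Each of the lines has one point in every column, so this forces $\log k$ more mistakes. In total, $4\log k$ mistakes are forced with at most $3k^3$ instances.

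For the upper bound, assume that the announced instances are distinct. Their addresses partition the lines into at most $n+1$ groups, according to the labels they receive. Give each group weight one plus the largest number of announced points on one of its lines. The Szemerédi–Trotter theorem [ST83] states that $N$ points and $N$ lines have $O(N^{4/3})$ incidences. Hence the total weight $W$ is $O(n^{4/3})$.

Until it has seen two positive points, the learner predicts $0$ on points. On addresses, it follows the weighted majority of the groups consistent with the earlier addresses. After $j$ mistakes on addresses, these groups have total weight at most $W/2^j$.

Two positive points determine the line. The number of labelings that remain is then at most the weight of its group, so halving makes at most $\log W-j$ further mistakes. The total is at most $\log W+2$. ∎

## 7 Future Work

The following questions are left open.

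1. For $\mathsf{PR}=1$, the largest possible error term lies between $\alpha(n)$ and $\log^*n$. For larger product rank, we do not know whether a power of $\log n$ is needed.
2. Which leading constants occur for halfspace classes in $\mathbb R^3$ and $\mathbb R^4$?
3. Lemma 3.3 uses the order of the sequence. Does Theorem 3.1 hold when the learner knows only the set of instances, as in [HS26]?

# Appendices

## A From Independent Monomials to Products

We use the product Ramsey theorem [GRS90]. For all $k,a,b,q$ there is $T$ such that the following holds. If the $k$-tuples of $a$-subsets of $[T]$ are colored with $q$ colors, then there are $b$-subsets $Y_1,\dots,Y_k$ for which all tuples $(Q_1,\dots,Q_k)$ with $Q_i\subseteq Y_i$ have the same color.

*Proof of Lemma 3.5.* Let $X_1,\dots,X_k$ be the given sets, each ordered arbitrarily. Choose $a_i<b_i$ in each $X_i$. The function
$$h\mapsto\prod_{i=1}^k\big(h(a_i)-h(b_i)\big)$$
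is a nontrivial combination of the monomials of transversals. So some hypothesis $h_{a,b}$ gives $a_i$ and $b_i$ different labels for every $i$. Fix one such hypothesis for each $(a,b)$.

Given $5$-subsets $Q_i\subseteq X_i$, let $a_i$ and $b_i$ be their second and fourth elements. Color $(Q_1,\dots,Q_k)$ by the $5k$ labels that $h_{a,b}$ gives to its elements. If $T$ is large enough, there are monochromatic sets $Y_i$ of size $2t+5$.

In each $Y_i$, keep the elements in even positions, and number them $1,\dots,t+2$. The elements in odd positions can be used to complete $5$-subsets. Consequently, for each $i$ there are bits $e_1,\dots,e_5$, with $e_2\ne e_4$, such that for all pairs $(a,b)$ chosen from the kept elements, $h_{a,b}$ gives the $j$-th kept element of $Y_i$ the label
$$e_1,\ e_2,\ e_3,\ e_4,\ e_5\quad\text{according as}\quad j<a_i,\ \ j=a_i,\ \ a_i<j<b_i,\ \ j=b_i,\ \ j>b_i .$$

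At least one of the triples $(e_1,e_2,e_3)$ and $(e_3,e_4,e_5)$ is nonconstant. If the first is, fix $b_i=t+2$, and let $j$ and $w_i=a_i$ range over $[t+1]$. Otherwise fix $a_i=1$, and let $j$ and $w_i=b_i$ range over $\{2,\dots,t+2\}$.

The label now depends only on whether $j<w_i$, $j=w_i$ or $j>w_i$, through a nonconstant triple. The triples $010$ and $101$ give the singleton and co-singleton patterns. Each of the other four contains a threshold pattern of size $t$, after possibly reversing the order and shifting one index. These choices are made separately for each $i$, so they yield a $(k,t)$-product. ∎

## B Proof of Theorem 4.1

Thresholds on $\mathbb N$ have $\mathsf{TR}=\mathsf{PR}=1$ and mistake bound $\log n+O(1)$. Singletons on $\mathbb N$ have $\mathsf{TR}=0$, $\mathsf{PR}=1$ and mistake bound $1$.

Suppose that we have a class with threshold rank $1$, leading constant $c-r+1$ and product rank $\lceil c\rceil-r+1$. By Claim 2.4, its direct product with $r-1$ threshold classes and $p-\lceil c\rceil$ singleton classes has the required parameters. So it suffices to treat $r=1$, $c>1$ and $p=\lceil c\rceil$.

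Once the mistake bound is established, the VC dimension is finite and $\mathsf{TR}\ge1$. Theorem 3.1 then gives $\mathsf{PR}\ge\lceil c\rceil$. Thus only upper bounds on the ranks are needed.

### B.1 Path Classes

Take a complete binary tree of depth $m$ and the domain $[m]\times[N]$. Label each internal node at distance $j-1$ from the root by an instance in $\{j\}\times[N]$. The hypothesis of a leaf is positive exactly on the labels of the nodes where its path moves to child $1$. Call the resulting class $\mathcal H_m$.

If the domain is ordered lexicographically, this tree is an ordered tree. Hence $M(\mathcal H_m,mN)\ge m$. In both constructions below, $N=O(m2^{m/c})$, and $\mathcal H$ is the disjoint union of the $\mathcal H_m$ over all $m\ge m_0$, for a large $m_0=m_0(c)$. Therefore
$$M(\mathcal H,n)\ge c\log n-O(\log\log n). \tag{3}$$

A *collision* of two paths is an instance that appears on both, at different nodes.

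**Claim B.1.** If every two paths have fewer than $B$ collisions, then $\mathsf{VC}(\mathcal H_m)\le B$, and $\mathcal H_m$ has no $(2,B+1)$-grid.

*Proof.* Suppose that $h$ is positive on a set $Y$, and let $y$ be the element of $Y$ nearest the root on the path of $h$. If $h'(y)=0$, then the path of $h'$ leaves that of $h$ at or above $y$. Every element of $Y$ on which $h'$ is positive is then a collision. So $h'$ is positive on fewer than $B$ elements of $Y$. In particular, no set of size $B+1$ is shattered.

In a $(2,t)$-grid with $t=B+1$, put $Y_i=\{x^i_2,\dots,x^i_t\}$. Apply the observation to $h=h_{(t,t)}$ and $Y=Y_1\cup Y_2$. By symmetry, assume that $y\in Y_2$. Then $h_{(t,1)}$ is zero on $y$ and positive on all $B$ elements of $Y_1$, a contradiction. ∎

### B.2 Integer Constants

Let $c$ be an integer. Put $b=\lceil(m+1)/c+\log m\rceil$ and $N=2^b$, and identify $[N]$ with $\mathbb F_2^b$. Choose independent uniform linear maps $A_j:\mathbb F_2^{j-1}\to\mathbb F_2^b$. Label the node $w\in\mathbb F_2^{j-1}$ by $(j,A_jw)$.

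Two leaves with difference $\delta\in\mathbb F_2^m$ collide at level $j$ exactly when $\delta_{<j}\ne0$ and $A_j\delta_{<j}=0$. The probability that some $\delta$ has $c$ collisions is at most $2^mm^cN^{-c}\le1/2$. Fix maps for which this does not happen.

Claims B.1 and 2.4 give $\mathsf{TR}(\mathcal H)\le1$. The VC bound also holds for the union, because both hypotheses used in its proof are positive somewhere on $Y$, and so come from the same $\mathcal H_m$. Thus $\mathsf{PR}(\mathcal H)\le\mathsf{VC}(\mathcal H)\le c$. The Sauer–Shelah–Perles lemma gives $\Pi_{\mathcal H}(n)\le(n+1)^c$, so $M(\mathcal H,n)\le c\log(n+1)$. Together with (3), this settles the integer case.

### B.3 Non-Integer Constants

Let $c>1$ be a non-integer, and put $N=\lceil2^{m/c}\rceil$. Label the nodes independently and uniformly within their levels. An *$S$-node* is a node whose label is in $S$. Constants in this subsection depend only on $c$.

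**Claim B.2.** Some labeling has the following property for all $\ell,n\ge1$. If $|S|\le n$, and the union of at most $\ell$ paths contains $q$ $S$-nodes, then either $q<\ell$ or
$$q\log\frac{N}{3mn}<(m+1)\ell+n\log(4mN). \tag{4}$$

*Proof.* We may assume that $N>3mn$. Let $q\ge\ell$ be the least integer that violates (4). The probability that some choice of paths and of $S$ gives at least $q$ $S$-nodes is at most
$$2^{m\ell}(mN)^n\binom{m\ell}{q}\Big(\frac nN\Big)^q\ \le\ 2^{m\ell}(mN)^n\Big(\frac{3mn}{N}\Big)^q\ \le\ 2^{-\ell}4^{-n}.$$
These bounds sum to $1/3$ over all $\ell$ and $n$. ∎

Fix such a labeling for each $m$. Dividing (4) by $m/c$ shows that, for fixed $\ell$ and $n$ and all sufficiently large $m$,
$$q<c\ell+n+1. \tag{5}$$

We also use a greedy procedure with parameters $S$ and $L$. Keep selecting paths as long as some path adds at least $L$ new $S$-nodes to the union of those already selected. Let $U$ be the set of $S$-nodes in the final union.

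Every path has fewer than $L$ $S$-nodes outside $U$. Its turns at nodes of $U$ are determined by its last node in $U$, if any, and its turn there. Hence:

> $(*)$ On $S$, every hypothesis of $\mathcal H_m$ differs in fewer than $L$ places from one of $2|U|+1$ fixed functions.

**Threshold rank.** Let $B=\lceil2c\rceil+1$. Two paths with $B$ collisions would give $q\ge2B$ with $\ell=2$ and $n=B$. For large $m$, this contradicts (5). Claims B.1 and 2.4 give $\mathsf{TR}(\mathcal H)\le1$.

**Product rank.** Let $k=\lceil c\rceil>c$. Fix $n$, and put $\ell=\lceil(n+1)/(k-c)\rceil$. For large $m$ and any $S$ with $|S|\le n$, (5) shows that the procedure with $L=k$ stops before selecting $\ell$ paths, and that $|U|=O(n)$. By $(*)$,
$$\Pi_{\mathcal H_m}(n)\le(2|U|+1)(n+1)^{k-1}\le Cn^k$$
whenever $m$ is large enough in terms of $n$, where $C$ does not depend on $n$.

Choose $t$ with $t^{k+1}>C((k+1)t)^k$. By (1), only finitely many of the classes $\mathcal H_m$ contain a $(k+1,t)$-product. Each of these classes is finite, so Claim 2.4 gives $\mathsf{PR}(\mathcal H)\le k$.

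**Mistakes.** We bound $M(\mathcal H_m,n)$ uniformly in $m\ge m_0$, for $n\ge4$.

First suppose that $n\ge N/2^{\sqrt m}$. Then $m/c-\sqrt m\le\log n$. Since $|\mathcal H_m|=2^m$, halving gives
$$M(\mathcal H_m,n)\le m\le c\log n+O\big(\sqrt{\log n}\big).$$

Now suppose that $n<N/2^{\sqrt m}$. Put
$$\Lambda=\log\frac N{3mn}\ge\frac{\sqrt m}2,\qquad L=\Big\lceil\frac{3m}\Lambda\Big\rceil .$$
Since $m_0$ is large, $m\le2c(\Lambda+\log n)$. If $\Lambda\ge\log n$, then $L=O(1)$. Otherwise $m=O(\log n)$ and $L=O(\sqrt m)$. In both cases, $L=O(\sqrt{\log n})$.

Take an ordered tree for $\mathcal H_m$ of depth $\mu=M(\mathcal H_m,n)$, over a set $S$ of size at most $n$. For $\ell=n$, the right side of (4) is at most $3mn$. So any $n$ paths of the original tree contain fewer than $Ln$ $S$-nodes. The greedy procedure therefore stops before selecting $n$ paths, with $|U|<Ln$.

Given a function $f$, a leaf of the ordered tree is determined by the set of depths at which its path disagrees with $f$. So $f$ is within distance less than $L$ of the hypotheses of at most $(\mu+1)^L$ leaves. By $(*)$,
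$$\mu\le\log(2Ln)+L\log(\mu+1).$$
Using $\log(\mu+1)\le2\sqrt\mu$, we first get $\mu=O(\log n+L^2)=O(\log n)$. Substituting back gives $\mu\le\log n+O(\sqrt{\log n}\,\log\log n)$. Since $c>1$, this is at most $c\log n+O(1)$.

Claim 2.4 now yields $M(\mathcal H,n)\le c\log n+O(\sqrt{\log n})$. Together with (3), this completes the proof. ∎
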